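# A Short Proof of a Corrected Optimality Gap for Online Power Flexibility Quantification of Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chen recently proposed an online algorithm that computes power flexibility intervals for distributed data centers (DCs). Their main performance theorem bounds its optimality gap by $B/V$. This paper shows that the theorem is false as stated, even for one DC with constant inputs, so it has no proof at full strength. We give a short proof of a corrected bound, which has one extra term for the shortfall of stored workload. The proof clips the decisions of an arbitrary offline policy at a frozen queue state and averages them. It needs no stationary-policy theorem or auxiliary optimization problem. Under an explicit condition the extra term vanishes, and the claimed bound follows with a correction to its carbon constant. For at most four DCs that correction is unnecessary.

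## I. Introduction

Data centers can support a power grid by moving computation between sites and between hours. To use this ability, a grid operator needs to know the range of power that each site can draw. Wang and Chen [1] compute such ranges in real time by Lyapunov optimization (LO), subject to a carbon budget. Their Theorem 2 asserts that the resulting flexibility is within $B/V$ of the offline optimum, where $V$ is a tuning parameter.

Bounds of this kind are usually proved in one of two ways. The first compares the algorithm with a near-optimal stationary policy that ignores the queues. The existence of that policy is a separate theorem [2]. Reference [3] took this route for delay-tolerant loads and introduced the virtual delay queues used in [1]. The second route, in [4], [5], passes through a convexified static program, Carathéodory's theorem, and Lagrangian duality.

However, both routes need more work when the feasible decisions depend on the backlog. Reference [5], the closest earlier work, assumes that this dependence costs at most a constant in each slot, and perturbs the algorithm to enforce the assumption. Reference [6] accounts for empty queues by a separate loss term. The proof in [1] takes the first route without addressing the dependence. Yet a DC can offer to draw more power only if it has work to process.

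This paper makes two contributions.

(1) ***Short Proof of a Corrected Bound***: Theorem 1 bounds the gap of the unmodified algorithm by $B^\circ/V+R$, where $R$ measures missing backlog. Its proof is one pointwise inequality, averaged and then telescoped, and it invokes no result from LO theory. Corollary 1 gives a condition for $R=0$. The telescoping step is standard [2], and bounding the one-slot optimum at a fixed queue state is the weak-duality idea of [4], [5]. Our addition is to obtain that bound directly, by clipping the offline decisions.

(2) ***Counterexample***: Theorem 2 shows that $R$ cannot be dropped, using the capacities, delay parameters, and carbon allowance of the simulations in [1].

Section II recalls the model, Section III states the results, Section IV gives two further examples, and Section V concludes. The two theorems are proved in the appendices.

## II. Problem Formulation

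This section restates the model of [1]. We write $[y]_+=\max\{y,0\}$ and omit the slot index $t$ when possible.

### A. System framework

There are $J$ mapping nodes (MNs), indexed by $j$, and $I$ DCs, indexed by $i$. The input of a slot is $\omega=(a,\beta,\gamma)$. It consists of arrivals $a_j\in[0,A_j]$, carbon intensities $\beta_i\in[0,\bar\beta_i]$, and bounded rewards $\gamma_i\ge0$. Inputs are i.i.d. over slots, the standard setting for the stationary-policy and independence steps of [1, App. B].

The state $\Theta=(Q_f,Z_f,Q_b,Z_b,Q_c)\ge0$ collects the workload and delay queues of the MNs, those of the DCs, and the carbon queue. The initial state is deterministic. A decision $x=(\check m,\hat m,\check p,\hat p)$ specifies lower and upper flows and powers. Put

$$
u_j=\sum_i\check m_{ji},\qquad v_i=\sum_j\check m_{ji},\qquad e=\sum_i\beta_i\hat p_i,\qquad F=\sum_i\gamma_i(\hat p_i-\check p_i).
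$$

With $M_{ji}=0$ for absent links, the feasible set $X(\Theta,\omega)$ is given by

$$
\begin{gathered}
0\le\check m_{ji}\le\hat m_{ji}\le M_{ji},\qquad \sum_i\hat m_{ji}\le Q_{f,j}+a_j,\\
0\le\check p_i\le\hat p_i\le\bar P_i,\qquad \check p_i\le Q_{b,i}+v_i,\qquad \hat p_i\le Q_{b,i}+\sum_j\hat m_{ji}.
\end{gathered}\tag{1}
$$

Given constants $\delta_{f,j},\delta_{b,i},E\ge0$, the *nominal update* $\Theta^+$ is

$$
\begin{aligned}
Q_{f,j}^+&=Q_{f,j}+a_j-u_j, & Z_{f,j}^+&=[Z_{f,j}-u_j+\delta_{f,j}\mathbf 1\{Q_{f,j}>0\}]_+,\\
Q_{b,i}^+&=Q_{b,i}+v_i-\check p_i, & Z_{b,i}^+&=[Z_{b,i}-\check p_i+\delta_{b,i}\mathbf 1\{Q_{b,i}>0\}]_+,\\
Q_c^+&=[Q_c+e-E]_+.
\end{aligned}\tag{2}
$$

### B. Offline and online flexibility quantification

The value of a policy is $\liminf_T\frac1T\sum_{t\le T}\mathbb E[F_t]$. The offline problem **P2** maximizes it subject to (1), (2), a bounded time-average expected workload backlog, and $\mathbb E[Y_T]/T\to0$ for every delay or carbon queue $Y$. We assume that **P2** is feasible and denote its supremum by $f_1^*$. Its policies may know the future.

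For $\alpha\ge0$ and $V>0$, let

$$
\begin{aligned}
L(\Theta)&=\tfrac12\big(\|Q_f\|^2+\|Z_f\|^2+\|Q_b\|^2+\|Z_b\|^2+\alpha Q_c^2\big),\\
d&=(a-u,\ \delta_f-u,\ v-\check p,\ \delta_b-\check p,\ e-E).
\end{aligned}
$$

In each slot, the online algorithm solves

$$
\mathbf{P3}:\quad\min_{x\in X(\Theta,\omega)}\ G(\Theta,\omega,x):=L(\Theta+d)-L(\Theta)-VF.\tag{3}
$$

Expanding the squares gives exactly the drift-plus-penalty bound minimized in [1]. We denote the value of this algorithm by $f^*$.

Algorithm 1 of [1] also uses a *feedback update*. The grid picks $p_i^d\in[\check p_i,\hat p_i]$, flows are raised above $\check m$ only as far as needed, and the realized quantities are used in (2). DC $i$ then keeps $[Q_{b,i}+v_i-p_i^d]_+\le Q_{b,i}^+$. Service is no smaller than in (2), and emissions are no larger. Hence both updates satisfy, coordinatewise,

$$
0\le\Theta_{t+1}\le[\Theta_t+d_t]_+.\tag{4}
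$$

Online decisions and dispatch signals do not depend on future inputs, so $\Theta_t$ is independent of $\omega_t$.

## III. Performance of the Online Algorithm

As in [1], let $Z_{f,j}^{\max}$ and $Z_{b,i}^{\max}$ bound the algorithm's delay queues. Let $\check P_i$ and $\hat P_i$ bound $\check p_i$ and $\hat p_i$ under the policies being compared. The choice $\check P_i=\hat P_i=\bar P_i$ is always valid. Set

$$
H=\sum_j\delta_{f,j}Z_{f,j}^{\max}+\sum_i\delta_{b,i}Z_{b,i}^{\max},\qquad S=\sum_i\bar\beta_i\hat P_i.
$$

### A. The claimed bound

Theorem 2 of [1] asserts that $f_1^*-f^*\le B/V$, where

$$
\begin{aligned}
B=H&+\frac12\sum_j\Big(\max\Big\{A_j^2,\sum_iM_{ji}^2\Big\}+\max\Big\{\delta_{f,j}^2,\sum_iM_{ji}^2\Big\}\Big)\\
&+\frac12\sum_i\Big(\max\Big\{\sum_jM_{ji}^2,\check P_i^2\Big\}+\max\{\delta_{b,i}^2,\check P_i^2\}\Big)+\frac\alpha2\max\Big\{\sum_i\bar\beta_i^2\hat P_i^2,E^2\Big\}.
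\end{aligned}\tag{5}
$$

Its proof substitutes into **P3** a near-optimal policy that ignores the queues and satisfies $\mathbb E[u]=\mathbb E[a]$ and $\mathbb E[\check p]=\mathbb E[v]$. Such a policy need not be feasible for **P3**. At empty queues, (1) requires $u_j\le\sum_i\hat m_{ji}\le a_j$ and $\check p\le v$. The two balance equations then force $\hat m=\check m$ and $\hat p=\check p=v$ almost surely. So any such policy that is feasible at empty queues offers no flexibility.

### B. The corrected bound

Define the *workload shortfall* of a state, and its average along the algorithm's trajectory, by

$$
r(\Theta)=\sum_i\mathbb E[\gamma_i]\,[\hat P_i-Q_{b,i}]_+,\qquad R=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[r(\Theta_t)].
$$

**Theorem 1.** *Under either update, and for every $V>0$,*

$$
f_1^*-f^*\le\frac{B^\circ}{V}+R,
$$

*where $B^\circ=H+C$ and*

$$
C=\frac12\sum_j(A_j^2+\delta_{f,j}^2)+\frac12\sum_i\big(\check P_i^2+\max\{\delta_{b,i}^2,\check P_i^2\}\big)+\frac\alpha2E\max\{E,S-E\}.
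$$

Appendix A contains the proof. Every term of $B^\circ$ other than the carbon term is at most its counterpart in (5). For the carbon term,

$$
E(S-E)\le\frac{S^2}{4}\le\frac I4\sum_i\bar\beta_i^2\hat P_i^2 .
$$

Thus $B^\circ\le B$ if $I\le4$, as in the main experiments of [1], or if $E\ge S/2$. For arbitrary $I$, the inequality $B^\circ\le B$ holds once the sum of squares $\sum_i\bar\beta_i^2\hat P_i^2$ in (5) is replaced by $S^2$. Section IV-B shows that some change to this term is necessary. Since $H$ may grow with $V$, neither $B/V$ nor $B^\circ/V$ need tend to zero.

### C. Removing the shortfall term

The remaining results use the partial derivatives

$$
\begin{aligned}
\partial G/\partial\check p_i&=V\gamma_i-Q_{b,i}^+-(Z_{b,i}+\delta_{b,i}-\check p_i),\\
\partial G/\partial\hat p_i&=-V\gamma_i+\alpha\beta_i(Q_c+e-E),\\
\partial G/\partial\check m_{ji}&=Q_{b,i}^+-Q_{f,j}^+-(Z_{f,j}+\delta_{f,j}-u_j).
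\end{aligned}\tag{6}
$$

The following lower bound is in the spirit of the place-holder backlog of [2].

**Proposition 1.** *Use nominal updates, and suppose that $\delta_{b,i}>0$ and $\gamma_{i,t}\ge\gamma_i^{\min}>0$. If $Q_{b,i}$ is ever positive, then $Q_{b,i,t}+Z_{b,i,t}\ge V\gamma_i^{\min}-\delta_{b,i}$ for all large $t$.*

*Proof.* Some slot has $\check p_i>0$, since otherwise $Z_{b,i}$ would be unbounded. In any such slot, lowering $\check p_i$ is feasible, so $\partial G/\partial\check p_i\le0$. As $Z_{b,i}^+\ge Z_{b,i}-\check p_i$, (6) gives the inequality in the next slot. In a slot with $\check p_i=0$, neither queue decreases. ∎

**Corollary 1.** *Suppose that every DC satisfies the hypotheses of Proposition 1 and almost surely has positive backlog in some slot. Put $K_i=\hat P_i+\delta_{b,i}+Z_{b,i}^{\max}$.*

*(a) If $V\gamma_i^{\min}\ge K_i$ for all $i$, then $f_1^*-f^*\le B^\circ/V$.*

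*(b) For every $V>0$,*

$$
f_1^*-f^*\le\frac1V\Big(B^\circ+\sum_i\frac{\mathbb E[\gamma_i]}{\gamma_i^{\min}}\hat P_iK_i\Big).
$$

*Proof.* If $V\gamma_i^{\min}\ge K_i$, Proposition 1 gives $Q_{b,i,t}\ge\hat P_i$ for all large $t$, almost surely. By bounded convergence, DC $i$ contributes nothing to $R$. Otherwise $K_i/(V\gamma_i^{\min})>1$, and DC $i$ contributes at most $\mathbb E[\gamma_i]\hat P_i$. ∎

### D. Failure of the claimed bound

**Theorem 2.** *Take one MN, one DC, empty initial queues, nominal updates, and*

$$
a=\gamma=\alpha=1,\quad\beta=\tfrac14,\quad M=2,\quad\bar P=\check P=\hat P=30,\quad\delta_f=1,\quad\delta_b=2,\quad E=10.
$$

*Then $Z_f^{\max}=V$ and $Z_b^{\max}=V+2$ are valid bounds, $f^*\le4$, and $f_1^*\ge14$.*

Appendix B contains the proof. Here (5) gives $B=3V+958$, so

$$
f_1^*-f^*\ge10>B/V\qquad\text{for every }V\ge137.
$$

The feedback update produces the same trajectory when the grid dispatches $p^d=\check p$, so the claim fails under both updates. The cause is that the delay queue keeps the DC almost empty, which leaves it little work to offer.

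### E. Delay and disaggregation

The other two guarantees of [1] hold as stated. For disaggregation [1, Prop. 1], it suffices to route $\hat m$. By (1), this one routing is feasible and supports every $p^d$ with $\check p\le p^d\le\hat p$.

The delay bound [1, Thm. 1] follows by the argument of [3, Lemma 1]. Consider a first-in-first-out queue with $Q\le Q^{\max}$, $Z\le Z^{\max}$, and $\delta>0$. Let $h$ be the work ahead of a waiting request, itself included. In each full slot that the request waits, $h$ drops by the amount served, so $Z-h$ gains at least $\delta$. Since $-Q^{\max}\le Z-h\le Z^{\max}$, the delay is at most $1+(Q^{\max}+Z^{\max})/\delta$. Adding the MN and DC delays gives the end-to-end bound.

## IV. Numerical Examples

Both examples are verified analytically.

### A. Impact of the delay parameter

The condition in Corollary 1(a) can be met. Change $\delta_b$ to $1/4$ in Theorem 2. By the perturbations used in Appendix B, $Q_b$ can grow only if $\check p<2$ and $\partial G/\partial\check p\ge0$. Likewise, $Q_f$ or $Z_f$ can grow only if $\check m<1$ and $\partial G/\partial\check m\ge0$. Hence (6) gives $Q_b,Q_f,Z_f\le V+2$.

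Any $n$ consecutive slots therefore process at least $[n-2V-4]_+$ units of work, so

$$
Z_b\le\max_{n\ge0}\big(n/4-[n-2V-4]_+\big)\le V/2+1 .
$$

Thus $K\le V$ for $V\ge63$. The DC is nonempty after the first slot, since (6) forces $\check p=0$ and $\check m>0$ there. Corollary 1(a) now gives the claimed bound $B/V$.

### B. Impact of the number of DCs

The carbon term of (5) can fail even when $R=0$. Take 100 DCs with $\bar P_i=\check P_i=\hat P_i=\beta_i=1$ and initial backlog $Q_{b,i}=1$. Let all other queues start empty, and let all arrivals and delay parameters be zero. Set $E=10$, $V\ge100$, and $\alpha=V/40$. All DCs share a reward $\gamma$, equal to $1$ with probability $0.1$ and to $0.01$ otherwise.

By (6), the algorithm always chooses $\check p=0$ and $e\le10+40\gamma$. Hence $R=0$ and $f^*\le6$. An offline policy can take $\check p=0$ and $\hat p_i=\mathbf 1\{\gamma=1\}$. Its carbon queue is a reflected zero-mean random walk with expectation $O(\sqrt T)$, so the policy is feasible, and it earns $10$. The gap is at least $4$, whereas $B/V=1.25+O(1/V)$.

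## V. Conclusion

The $B/V$ guarantee of [1] fails because flexibility requires stored work, which the algorithm may not keep. Clipping an offline policy measures this loss and gives a short proof of a valid bound. Under nominal updates, an explicit condition makes the loss vanish. We have not determined which dispatch rules keep it small under feedback updates.

## Appendix A: Proof of Theorem 1

**Averaging.** Fix a feasible policy of **P2** with value $f$. Its time-average expected workload backlog is bounded, so its expected workload backlog at slot $T+1$ is bounded along some sequence $T\to\infty$. Pass to a subsequence on which

$$
\langle Y\rangle=\lim_T\frac1T\sum_{s\le T}\mathbb E[Y_s]
$$

exists for the bounded quantities $Y=\check m_{ji},\check p_i,e,F$. Write $\bar u=\langle u\rangle$ and $\bar v=\langle v\rangle$. Summing (2) over slots gives

$$
\bar u=\mathbb E[a],\qquad\bar v=\langle\check p\rangle,\qquad\langle e\rangle\le E.\tag{A.1}
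$$

Also $\langle F\rangle\ge f$.

**Clipping.** Freeze any state $\Theta\ge0$, unrelated to this policy. Consider a slot of the policy, with input $\omega$ and powers $\check p,\hat p$. Obtain $\check m'=\hat m'$ by scaling down each row of $\langle\check m\rangle$, and clip the powers, so that

$$
u_j'=\min\{\bar u_j,Q_{f,j}+a_j\},\quad\check p_i'=\min\{\check p_i,Q_{b,i}+v_i'\},\quad\hat p_i'=\min\{\hat p_i,Q_{b,i}+v_i'\}.
$$

Then $x'\in X(\Theta,\omega)$ and $v'\le\bar v$. Omitting node indices, we have

$$
\begin{aligned}
(Q_f+a-u')^2&=[Q_f+a-\bar u]_+^2\le(Q_f+a-\bar u)^2,\\
(Q_b+v'-\check p')^2&=[Q_b+v'-\check p]_+^2\le(Q_b+\bar v-\check p)^2,\\
(e'-E)^2&=E^2+(e'-2E)e'\le E^2+[S-2E]_+\,e,\\
\hat p'-\check p'&\ge\hat p-\check p-[\hat P-Q_b]_+ .
\end{aligned}
$$

Here $0\le e'\le e\le S$. Substitute these bounds into (3), using $0\le u'\le\bar u$ and $\bar v,\check p,\check p'\in[0,\check P]$:

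$$
\begin{aligned}
G(\Theta,\omega,x')\le{}&\sum_j\Big(Q_{f,j}(a_j-\bar u_j)+\delta_{f,j}Z_{f,j}+\tfrac12\big((a_j-\bar u_j)^2+\bar u_j^2+\delta_{f,j}^2\big)\Big)\\
&+\sum_i\Big(Q_{b,i}(\bar v_i-\check p_i)+\delta_{b,i}Z_{b,i}+\tfrac12\big(\check P_i^2+\max\{\delta_{b,i}^2,\check P_i^2\}\big)\Big)\\
&+\alpha Q_c(e-E)+\tfrac\alpha2\big(E^2+[S-2E]_+\,e\big)-VF+V\sum_i\gamma_i[\hat P_i-Q_{b,i}]_+ .
\end{aligned}
$$

Every slot has the same input distribution. In each slot, the expectation of the left side is therefore at least

$$
\phi(\Theta):=\mathbb E\Big[\min_{x\in X(\Theta,\omega)}G(\Theta,\omega,x)\Big].
$$

Apply $\langle\cdot\rangle$ to the right side, with $\Theta$ still frozen. By (A.1), the terms multiplied by $Q_f$, $Q_b$, and $Q_c$ average to at most zero, and $\mathbb E[(a_j-\bar u_j)^2]+\bar u_j^2=\mathbb E[a_j^2]\le A_j^2$. Thus, for every $\Theta\ge0$,

$$
\phi(\Theta)\le C+\delta_f\cdot Z_f+\delta_b\cdot Z_b+Vr(\Theta)-Vf.\tag{A.2}
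$$

**Telescoping.** Now follow the online algorithm. By (3), (4), the independence of $\Theta_t$ and $\omega_t$, and (A.2),

$$
\mathbb E[L(\Theta_{t+1})-L(\Theta_t)-VF_t]\le\mathbb E[\phi(\Theta_t)]\le B^\circ+V\,\mathbb E[r(\Theta_t)]-Vf.
$$

Sum over $t\le T$, use $L\ge0$, divide by $VT$, and let $T\to\infty$. This gives $f-f^*\le B^\circ/V+R$. Taking the supremum over the offline policy proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Write $q=Q_b$, $z=Z_b$, $m=\check m$, and $p=\check p$. Since $e\le7.5<E$, we always have $Q_c=0$ and $\partial G/\partial\hat p<0$. Note that $G$ does not depend on $\hat m$.

**Queue bounds.** We show by induction that

$$
z\le V+2,\qquad\text{and}\qquad q+z\le V\ \text{ whenever }q>0.\tag{B.1}
$$

- If $q^+=0$, then $z^+\le z+2\cdot\mathbf 1\{q>0\}\le V+2$.
- If $q^+>0$ and $p\ge2$, then $q^+\le q$ and $z^+\le z$.
- If $q^+>0$ and $p<2$, then $p$ can be raised, together with $\hat p$ if the two are equal. Optimality gives $\partial G/\partial p\ge0$, so $q^++z^+\le q^++z+2-p\le V$.

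The queue $Z_f$ can grow only if $m<1$. In that case $m$ can be raised, together with $\hat m$ if the two are equal. Hence $\partial G/\partial m\ge0$, and $Z_f^+\le Z_f+1-m\le q^+\le V$.

**Online value.** We claim that $q\le2$ in all late slots. This is clear if $q$ is always zero. Otherwise, Proposition 1 gives $q+z\ge V-2$ from some slot $t_0$ on.

Some slot after $t_0$ has $q=0$. If not, $z$ would receive $2$ in every later slot, while the total service through slot $t$ is at most the total arrival $t$. Then $z$ would be unbounded, contrary to (B.1).

After $t_0$, (2) gives

$$
z^+-q^+\ge
\begin{cases}
z-m\ge V-4, & q=0,\\
z-q+2-m\ge z-q, & q>0.
\end{cases}
$$

Hence $z-q\ge V-4$ in all late slots. Together with (B.1), this yields $q\le2$. Then $F\le\hat p\le q+2\le4$, so $f^*\le4$.

**Offline value.** Always choose $\check m=\hat m=1$, so that $Q_f=Z_f=0$. Starting from $q=z=0$, repeat the following cycle.

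| Number of slots | $\check p$ | $\hat p$ | $(q,z)$ afterwards |
|---|---|---|---|
| $29$ | $0$ | $0$ | $(29,\ 56)$ |
| $N$ | $1$ | $30$ | $(29,\ N+56)$ |
| $1$ | $30$ | $30$ | $(0,\ N+28)$ |
| $N+28$ | $1$ | $1$ | $(0,\ 0)$ |

These decisions satisfy (1) and keep all queues bounded, so the policy is feasible for **P2**. Its value is $29N/(2N+58)$, which equals $14$ for $N=812$. ∎
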